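# Three Scalar Channels Determine Attitude and Gyroscope Bias on SO(3) under Suitable Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude observers based on scalar measurements do without full vector readings, but they still use three gyroscope axes. This paper removes that requirement. We consider smooth motions, known constant sensing and reference directions, unknown constant gyroscope biases, and no model of the angular velocity. Among all sensor suites with at least one gyroscope axis, we characterize exactly those that determine a generic motion and the biases globally. Three channels in total can suffice, for instance one accelerometer axis, one magnetometer axis and one biased gyroscope axis. Two never do. With three channels, uniqueness is due to the isolated instants at which the measurement equations become singular. We prove global uniqueness for regular motions containing a maneuver from an open set, and we give an explicit condition for local uniqueness. If, in addition, all singular instants are of saddle type and the attitude has $r\ge2$ bounded derivatives, the optimal attitude error on a fixed window under noise of size $\varepsilon$ is of order $\varepsilon^{r/(r+1)}$.

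## I. Introduction

Attitude estimators combine a gyroscope, which propagates the orientation, with measurements of known inertial directions, which correct the drift [1], [2]. On small platforms, or after a hardware fault, only some axes of these sensors are available. It is therefore important to know which axes are needed.

Without rate information, three angle measurements fix the attitude only up to as many as eight solutions [3]. Alnahhal et al. [4] combined scalar measurements with a gyroscope through a linear filter in $\mathbb R^9$. Melis et al. [5] applied the Riccati framework of [6] on $\mathbf{SO}(3)$. They showed that two scalars give local convergence of attitude and bias under suitable excitation. Constant-gain filters for unbiased gyroscopes followed in [7]. All these designs read the whole angular velocity, so with constant directions the smallest of them has five channels. Designs without a gyroscope typically add other information, such as a rigid-body model [8] or an accelerometer array [9].

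This paper treats each gyroscope axis as one more scalar channel, and the unmeasured rates as unknown inputs. At first sight three channels cannot be enough. All three are spent on the three components of the angular velocity, and none is left to find the initial attitude or the bias. On short intervals around most instants this objection is correct, so rank tests for unknown-input observability [10] do not certify uniqueness there. However, the equations for the angular velocity are singular on a surface in $\mathbf{SO}(3)$, and any motion that explains the data must cross this surface smoothly.

Constraints of this kind are known as obstacles in singular output tracking [11], [12], and their local phase portraits are those of constrained differential equations [13]. Here they are the source of observability. The contributions are:

1. global uniqueness of attitude and bias from three channels, up to symmetries of the sensors, for regular motions that contain a suitable maneuver;
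2. a necessary and sufficient condition for a suite with at least one gyroscope axis to determine a generic motion;
3. error bounds under noise, which are optimal when all crossings are saddles;
4. a causal moving-horizon estimator with a time-uniform error bound under persistent excitation.

Section II presents the model. Section III states the results, Section IV gives an example, and Section V concludes. The proofs are in the Appendix.

## II. Preliminary Material

### A. Notation

- $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$, $\mathbb S^2$ is the unit sphere, and $v^\times w=v\times w$.
- On a time interval $J$, $\|\cdot\|$ is the supremum norm. The norm $\|\cdot\|_r$ of $W^{r,\infty}(J)$ is the largest supremum norm of the derivatives of orders $0,\dots,r$.
- $A\lesssim B$ means $A\le CB$ for a constant $C$ independent of the small parameters and of the competing motion. $A\asymp B$ means $A\lesssim B\lesssim A$.

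### B. System Equations and Measurements

A *motion* is a $C^\infty$ curve $R(t)\in\mathbf{SO}(3)$, with $\dot R=R\Omega^\times$. A *suite* consists of $m$ direction channels and $k$ gyroscope channels:

$$
y_i=a_i^\top R^\top b_i\quad(i=1,\dots,m),\qquad g_j=c_j^\top\Omega+d_j\quad(j=1,\dots,k). \tag{1}
$$

The vectors $a_i,b_i,c_j\in\mathbb S^2$ are known and constant. The bias $d\in\mathbb R^k$ is unknown and constant. We write $\mathcal A,\mathcal B,\mathcal C$ for the spans of the $a_i$, the $b_i$ and the $c_j$. The constant-direction model of [5] is the case $\mathcal C=\mathbb R^3$.

### C. Observability Principles

**Definition 1.** A *twin* of $(R,d)$ on $J$ is a pair $(R^*,d^*)$ with the same outputs (1) on $J$. Twins are smooth unless stated otherwise, and need not be close to $(R,d)$. The suite *determines* $(R,d)$ if this pair is its own only twin.

**Definition 2.** A *symmetry* of the suite is a pair $(Q,P)\in\mathbf{SO}(3)^2$ such that, for some signs $\nu_i=\pm1$,

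$$
Qb_i=\nu_ib_i,\qquad Pa_i=\nu_ia_i,\qquad Pc_j=c_j\qquad\text{for all } i,j .
$$

Symmetries form a group, and each gives a twin $(QRP,d)$. The pair $(I_3,I_3)$ is the *trivial* symmetry.

A property holds for a *generic* motion if it holds on a residual subset of $C^\infty([0,\infty),\mathbf{SO}(3))$, with the topology of $C^\infty$ convergence on compact sets. We use two facts.

**(G1)** Given a nonempty $C^1$-open set of motions on a compact interval, a generic motion *performs* one of them, that is, contains a time translate of it. Indeed, this property is open, and it is dense because any initial segment can be continued by such a maneuver. In particular, $(R(t),\Omega(t))$ is generically dense in $\mathbf{SO}(3)\times\mathbb R^3$.

**(G2)** The jet of a generic motion avoids a given semialgebraic set of codimension at least two. It meets a given one of codimension one at countably many times at most. This is Thom's jet transversality theorem [14], applied to each stratum.

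## III. Observability and Estimation

### A. Three channels

A *three-channel suite* has $m=2$ and $k=1$, with $a_1,a_2$ non-collinear and $b_1,b_2$ non-collinear. Write $c=c_1$, $y=(y_1,y_2)$, and

$$
N_i=a_i\times R^\top b_i,\qquad n=N_1\times N_2,\qquad f=c^\top n,\qquad h=c^\top(\Omega\times n).
$$

Differentiating the direction channels gives

$$
\begin{bmatrix}N_1&N_2&c\end{bmatrix}^\top\Omega=(\dot y_1,\ \dot y_2,\ g-d)^\top. \tag{2}
$$

The determinant of this system is $f$.

**Remark 1.** Suppose $f\neq0$ along a motion on a compact interval. Then (2) is an ordinary differential equation for $R$. It can be solved for every nearby bias and every nearby initial attitude with the same $y$. The motion thus has a two-parameter family of twins.

To see what happens when $f$ vanishes, write $R^*=R\exp(\xi^\times)$ and $\tilde d=d-d^*$. Then

$$
y_i^*-y_i=N_i^\top\xi+O(|\xi|^2),\qquad
\Omega^*-\Omega=\dot\xi+\Omega\times\xi+O(|\xi|^2+|\xi\times\dot\xi|). \tag{3}
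$$

To first order, and where $n\ne0$, a twin has $\xi=\sigma n$ with

$$
\tfrac{d}{dt}(f\sigma)+h\sigma=\tilde d. \tag{4}
$$

**Definition 3.** A motion is *regular* on $J$ if $n\neq0$ on $J$ and all zeros $t_j$ of $f(R(t))$ are simple. These zeros are its *crossings*. The *exponent* of a crossing is

$$
\kappa_j=-1-h(t_j)/\dot f(t_j),
$$

and the crossing is a *saddle* if $\kappa_j<0$.

Nonzero homogeneous solutions of (4) behave like $|t-t_j|^{\kappa_j}$. At a saddle they are unbounded, so a saddle acts as one additional measurement.

**Lemma 1.** For every three-channel suite, a generic motion is regular.

**Theorem 1.** For every three-channel suite there is a nonempty $C^1$-open set $\mathcal U$ of motions on a compact interval, called *sweeps*, with the following properties.

(a) Every sweep has two consecutive saddle crossings, with exponents at most $-1/2$.

(b) If $R$ is regular on $J$ and performs a sweep in $J$, then the twins of $(R,d)$ on $J$ are exactly the pairs $(QRP,d)$ with $(Q,P)$ a symmetry. This remains true among twins in $W^{r,\infty}(J)$ if $r\ge2$ exceeds all the exponents.

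The proof is in Appendix C. The surface $f=0$ cuts a level curve of $y$ into arcs, and the gyroscope measures length along them. A sweep runs forward and backward along a longest arc. For either sign of $\tilde d$, one of the two passes leaves a twin with a wrong bias no room to fit.

If $(Q,P)$ is a nontrivial symmetry of a three-channel suite, then $P$ is the half-turn about $c$, and each $a_i$ is parallel or orthogonal to $c$. Such a symmetry therefore exists in only two cases:

- $c$ is parallel to $a_1\times a_2$;
- $a_1\perp a_2$, $b_1\perp b_2$, and $c$ is parallel to $a_1$ or $a_2$.

Every other three-channel suite determines the motions of Theorem 1(b) and their bias.

### B. General suites

**Theorem 2.** A suite with $k\ge1$ determines a generic motion, together with any constant bias, if and only if both of the following hold:

(i) its only symmetry is the trivial one;

(ii) if $\dim\mathcal A=1$, then $\dim\mathcal C\ge2$, and either $\mathcal C\ne\mathcal A^\perp$ or $\dim\mathcal B=3$.

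If either condition fails, a generic motion has a twin with a different attitude.

The proof, given in Appendix D, reduces the case $\dim\mathcal A\geq2$ to Theorem 1.

**Remark 2.** Two channels never suffice. If $m\le1$, the rotations about $b_1$ give symmetries. If $m=2$ and $k=0$, take half-turns about a common normal of $b_1,b_2$ and about a common normal of $a_1,a_2$. The minimal number of channels is therefore exactly three.

**Corollary 1.** Consider an inertial measurement unit whose three sensors share the axes $e_1,e_2,e_3$. Assume that gravity and the magnetic field are neither collinear nor orthogonal. Let $S_a,S_m,S_g\subset\{1,2,3\}$ be the nonempty sets of working accelerometer, magnetometer and gyroscope axes. These channels determine a generic motion and the biases if and only if

$$
S_g\cap(S_a\cup S_m)\neq\emptyset\qquad\text{and}\qquad |S_a\cup S_m\cup S_g|\ge2 .
$$

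In particular, 12 of the 27 choices of one axis per sensor suffice.

### C. Noisy measurements

Fix a three-channel suite, an integer $r\geq2$, and a bound $K>\|R\|_r$. Call $(R^*,d^*)$ *$\varepsilon$-compatible* if $\|R^*\|_r\le K$ and its outputs differ from those of $(R,d)$ by at most $\varepsilon$ in supremum norm.

Given data with noise bounded by $\varepsilon$, the *set-membership estimator* (cf. [15]) returns any pair with $\|\hat R\|_r\le K$ that fits the data within $\varepsilon$. The true pair qualifies, so an estimate exists, and every estimate is $2\varepsilon$-compatible. This estimator needs no initial guess and does not differentiate the data.

**Theorem 3.** Let $R$ be regular on a compact interval $J$, with two consecutive saddle crossings and no crossing at an endpoint. Let $\bar\kappa\ge0$ be strictly larger than every exponent, and let $r>1+2\bar\kappa$. There are $S_0,C>0$ such that the following hold for all small $\varepsilon\ge0$.

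(a) Every $\varepsilon$-compatible pair with $\|R^*-R\|\le S_0$ satisfies

$$
\|R^*-R\|\le C\varepsilon^{(r-\bar\kappa)/(r+1)},\qquad |d^*-d|\le C\varepsilon^{r/(r+1)} .
$$

(b) If $R$ performs a sweep in $J$ and the suite has only the trivial symmetry, these bounds hold for every $\varepsilon$-compatible pair.

(c) Some $\varepsilon$-compatible pair has $\|R^*-R\|\ge C^{-1}\varepsilon^{r/(r+1)}$.

The proof is in Appendix E. The two pairs in (c) can produce the same noisy data, so no estimator has a worst-case error of smaller order. When all crossings are saddles one can take $\bar\kappa=0$, and the bounds match. With bounded angular velocity and acceleration ($r=2$), the optimal order is then $\varepsilon^{2/3}$.

**Corollary 2.** Let the suite have only the trivial symmetry. Let $R$ be a motion on $[0,\infty)$ with bounded derivatives of every order. Assume that there are $\mu,\delta>0$ and a $C^1$-closed set $\mathcal U_0\subset\mathcal U$ such that:

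- $|n|\ge\mu$ and $|f|+|\dot f|\ge\mu$ at all times;
- $R$ performs a member of $\mathcal U_0$ in every interval of length $\delta$.

Let $\bar\kappa\ge\sup_j|\kappa_j|$ and $r>1+4\bar\kappa$. At each time $T\ge\delta+1$, apply the set-membership estimator on $[T-\delta,T]$. Then, for small $\varepsilon$,

$$
|\hat R(T)-R(T)|+|\hat d-d|\le C\varepsilon^{(r-2\bar\kappa)/(r+1)},
$$

with $C$ independent of $T$. Without noise the estimate is exact.

For example, every regular periodic motion that performs a sweep satisfies these excitation conditions.

## IV. Illustrative Example

Sweeps are special maneuvers, but the local condition of Theorem 3(a) holds for ordinary motions. Let the accelerometer and gyroscope axes coincide, and let the magnetometer axis be orthogonal to them, so that $c=a_1\perp a_2$. Let the body spin about this axis, with $\Omega=\omega(t)c$ and $\omega(t)\ne0$. Assume that the spin direction $p=Rc$ satisfies $p\notin\operatorname{span}\{b_1,b_2\}$ and $p^\top b_2\ne0$.

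The list in Appendix A shows that $n\neq0$. With $x_i=R^\top b_i$,

$$
f=-a_2^\top\big(x_2\times(I_3-cc^\top)x_1\big).
$$

This is a sinusoid of the spin angle, with zero mean and amplitude $|p^\top b_2|\,|p\times b_1|$. Also $h=0$. Each revolution thus has two crossings, both with exponent $-1$.

Slightly more than one revolution therefore determines attitude and bias locally, with optimal attitude error of order $\varepsilon^{2/3}$ for $r=2$. The hypotheses are $C^1$-open, so the same holds for all nearby wobbling motions. The estimator does not need to know that the body is spinning.

## V. Conclusion

For constant directions and biases, Theorem 2 settles which suites with at least one gyroscope axis determine a generic motion. The minimum is three channels. At this minimum, uniqueness comes from singular crossings, and the error is of Hölder rather than linear order in the noise.

Sweeps are a sufficient condition only, and the estimator requires solving a nonconvex feasibility problem. No experiments are reported. Weaker global excitation conditions, a recursive finite-dimensional observer, and the classification of suites without a gyroscope remain open.

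## VI. Appendix

### A. Proof of Lemma 1

If $n=0$, then either some $N_i$ vanishes, or $a_1,a_2,R^\top b_1,R^\top b_2$ are all orthogonal to $N_1\neq0$. Hence $\{n=0\}$ lies in the six circles

$$
Ra_1=\pm b_1,\qquad Ra_2=\pm b_2,\qquad R(a_1\times a_2)\parallel b_1\times b_2 .
$$

We claim that $Z=\{f=0,\ df=0\}$ has dimension at most one. Otherwise $Z$ contains a smooth surface. The vector fields $b_1^\times R$ and $b_2^\times R$, with their bracket, span the tangent space. So one of the two, say the first, is somewhere transverse to the surface. Then $x=R^\top b_1$ covers an open subset of $\mathbb S^2$ as $R$ ranges over the surface.

Write $f=(R^\top b_2)^\top Wx$, where $Wx=(c\times(a_1\times x))\times a_2$. Let $\beta$ be the angle between $b_1$ and $b_2$. Along the flow of $b_1^\times R$, the vector $x$ is fixed and

$$
f=\cos\beta\;x^\top Wx+\sin\beta\,|x\times Wx|\cos(\theta-\theta_0).
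$$

A double zero in $\theta$ forces

$$
(x^\top Wx)^2=\sin^2\beta\,|Wx|^2|x|^2 .
$$

This holds on an open cone, hence identically. Since the polynomial $|x|^2$ is irreducible, $x^\top Wx$ is a multiple of it. The multiple is zero because $Wa_1=0$, and so $W=0$. But the range of $x\mapsto c\times(a_1\times x)$ is a plane or $\operatorname{span}\{a_1\}$. It is not contained in $\operatorname{span}\{a_2\}$, so $W\neq0$. This proves the claim.

The sets $\{n=0\}$ and $\{f=\dot f=0\}$ thus have codimension at least two in the space of pairs $(R,\Omega)$, and (G2) applies. ∎

### B. Two auxiliary lemmas

**Lemma 2 (continuation).** Let $R$ be regular on $J$. Let $(R^*,d)$ be a twin that agrees with $R$ on a subinterval. Assume that $R^*$ is smooth, or lies in $W^{r,\infty}$ with $r\ge2$ larger than all exponents. Then $R^*=R$ on $J$.

*Proof.* By uniqueness for (2), agreement extends up to the adjacent crossings. Suppose that it holds to the left of $t_j$, and put $x=t-t_j>0$. The other direction is symmetric. In the smooth case, choose any integer $r\geq 2$ with $r>\kappa_j$.

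Then $\xi=O(x^r)$ and $\dot\xi=O(x^{r-1})$. By (3), $\xi=\sigma n+O(\sigma^2)$, and $z=c^\top\xi$ satisfies

$$
z=\sigma\big(\dot f(t_j)x+O(x^2)\big),\qquad \dot z=-\sigma\big(h(t_j)+O(x)\big).
$$

Hence $\dot z=((\kappa_j+1)/x+O(1))z$. The function $w=zx^{-\kappa_j-1}$ satisfies $\dot w=O(|w|)$, and it tends to zero as $x\to0$ because $z=O(x^{r+1})$. Gronwall's inequality gives $z=0$, so $\xi=0$ beyond $t_j$. ∎

Let $\alpha$ be the one-form on $\mathbf{SO}(3)$ defined by $\alpha(R\xi^\times)=c^\top\xi$. Thus $\alpha(\dot R)=c^\top\Omega$.

**Lemma 3 (rigidity).** Let $\iota$ be a diffeomorphism between connected open subsets of $\mathbf{SO}(3)$ that preserves $y_1$, $y_2$ and $\alpha$. Then $\iota(R)=QRP$ for a symmetry $(Q,P)$.

*Proof.* We have $d\alpha(R\xi^\times,R\zeta^\times)=-c^\top(\xi\times\zeta)$. Thus $X=Rc^\times$ is the only vector field with $\alpha(X)=1$ and $d\alpha(X,\cdot)=0$. It follows that $\iota$ preserves $X$, as well as the volume form $\alpha\wedge d\alpha$.

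Put $b_3=b_1\times b_2$ and $u_i=b_i^\top Rc$. For $i=1,2$, Rodrigues' formula gives

$$
y_i+X^2y_i=(a_i^\top c)\,u_i,\qquad (Xy_i)^2+(X^2y_i)^2=|a_i\times c|^2(1-u_i^2).
$$

So $\iota$ preserves $u_i^2$. Since $du_i\ne0$ where $u_i=0$, the ratio $(u_i\circ\iota)/u_i$ extends continuously. It is therefore a constant sign $\nu_i$. The identity $du_1\wedge du_2\wedge\alpha=-u_3\,\alpha\wedge d\alpha$ then gives $u_3\circ\iota=\nu_3u_3$, with $\nu_3=\nu_1\nu_2$.

Define $Q$ by $Q^\top b_i=\nu_ib_i$ for $i=1,2,3$. Then $\iota(R)c=QRc$. Thus $Q$ preserves length on an open subset of $\mathbb S^2$, and $\det Q=1$, so $Q\in\mathbf{SO}(3)$.

Consequently $\iota(R)=QR\exp(\theta(R)c^\times)$ locally. The pullback of $\alpha$ is $\alpha+d\theta$, so $P=\exp(\theta c^\times)$ is constant. Finally, an open subset of $\mathbf{SO}(3)$ spans $\mathbb R^{3\times3}$. Preservation of $y_i$ therefore gives $Pa_i=\nu_ia_i$. ∎

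### C. Proof of Theorem 1

*Step 1: a level curve with four arcs.* Number the channels so that $c$ is not parallel to $a_1$. On the circle $\Gamma=\{y_1=1\}$, the vector $x_2=R^\top b_2$ describes a circle of positive radius about $a_1$. Both $y_2=a_2^\top x_2$ and $c^\top x_2$ are nonconstant sinusoids on $\Gamma$. Choose a value $\bar y_2$ that is attained transversally at exactly two points of $\Gamma$, with $c^\top x_2\neq0$ at both.

At these points $0\ne N_2\perp x_2$, so $c$ is not parallel to $N_2$. Hence $\alpha$ is nonzero on the tangent plane of the surface $\{y_2=\bar y_2\}$. The restriction of $y_1$ to this surface has nondegenerate maxima at the two points, and equals $1$ nowhere else.

For small $\rho>0$, the level set $y=(1-\rho^2,\bar y_2)$ is therefore regular, and consists of two circles of radius $\rho$ in Morse coordinates. On each circle, $\rho^{-1}\alpha$ evaluated on the angular vector field converges in $C^1$ to a nonzero sinusoid as $\rho\to0$. For small $\rho$ it has exactly two zeros, both simple. These are the zeros of $f$, because $Rn^\times$ is tangent to the level set.

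This structure persists for $y$ in a small closed disc $V$. We obtain $\bar s>0$ and four charts $\phi_l(s,y)$, defined on $[-\bar s,1+\bar s]\times V$, in which $y$ is the output and

$$
\alpha=F_l\,ds+\beta_l^\top dy .
$$

Here $F_l>0$ for $0<s<1$, and its only zeros are simple ones at $s=0$ and $s=1$. The *tubes* $\mathcal T_l=\phi_l((0,1)\times V)$ are the connected components of $\{y\in V,\ f\ne0\}$. Put

$$
\Theta_l(s,y)=\int_0^sF_l(s',y)\,ds',\qquad L_l(y)=\Theta_l(1,y),\qquad \alpha=d\Theta_l+B_l^\top dy .
$$

We also regard $B_l$ as a continuous function of $(\Theta,y)$ on the compact set $\{0\le\Theta\le L_l(y),\ y\in V\}$.

*Step 2: choice of the maneuver.* Shrinking $V$ finitely many times, we may assume the following for each pair $l,l'$:

- $L_l-L_{l'}$ vanishes either nowhere or identically;
- if it vanishes identically, then either $B_l\equiv B_{l'}$, or $B_l(\cdot,y)\neq B_{l'}(\cdot,y)$ for every $y\in V$.

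Call two tubes *equivalent* if they have the same $L$ and the same $B$. Matching their coordinates $(\Theta,y)$ then preserves $y$ and $\alpha$. By Lemma 3, a symmetry maps one onto the other.

Fix $y_0$ in the interior of $V$. For the longest tubes, and for polynomial maps $\eta:\mathbb R\to\mathbb R^2$, put

$$
\Lambda_l=\int_0^{L_l(y_0)}B_l(\Theta,y_0)^\top\eta'(\Theta)\,d\Theta .
$$

Inequivalent tubes give different linear functionals of $\eta$. Choose $\eta$ so that they give different values. Let $\mathcal T_1$ be a longest tube with the largest $\Lambda_l$.

For a small $\lambda>0$, let $\mathcal U_+$ be the set of motions $\phi_1(s(t),y(t))$ on $[-\bar s/2,1+\bar s/2]$ for which $(s,y)$ is at $C^1$ distance less than $\lambda^2$ from

$$
t\mapsto\big(t,\ y_0+\lambda\eta(\Theta_1(t,y_0))\big).
$$

Such a motion has exactly two crossings, $t_0\approx0$ and $t_1\approx1$. Its angular velocity is parallel to $n$ up to $O(\lambda)$. Hence $h=O(\lambda)$, and both exponents equal $-1+O(\lambda)$. This will give (a).

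*Step 3: locating a twin.* Let $R\in\mathcal U_+$, and let $(R^*,d^*)$ be a $C^1$ twin with $\tilde d\ge0$. All estimates below are uniform in the twin. On $J_\lambda=[\lambda^{2/3},1-\lambda^{2/3}]$,

$$
c^\top\Omega^*=c^\top\Omega+\tilde d\ \ge\ F_1(t,y_0)-O(\lambda)\ \gtrsim\ \lambda^{2/3}.
$$

At an instant where $f(R^*)=0$, we would instead have $c^\top\Omega^*=\beta_l^\top\dot y=O(\lambda)$ for some $l$. So $R^*$ stays in one tube $\mathcal T_l$ throughout $J_\lambda$.

The function $z=\Theta_l(R^*)-\Theta_1(R)$ satisfies

$$
\dot z=\tilde d+\big(B_1(R)-B_l(R^*)\big)^\top\dot y\ \ge\ -O(\lambda). \tag{5}
$$

Since $0\le\Theta_l\le L_l$, and $F_1$ vanishes at $s=0$ and $s=1$,

$$
z(\lambda^{2/3})\ge-O(\lambda^{4/3}),\qquad z(1-\lambda^{2/3})\le L_l-L_1+O(\lambda^{4/3}). \tag{6}
$$

For small $\lambda$, (5) and (6) imply that $\mathcal T_l$ is a longest tube and that $z=O(\lambda)$ on $J_\lambda$. Uniform continuity gives $B_l(R^*)=B_l(\Theta_1(t,y_0),y_0)+o(1)$. Integrating (5) and using (6) again, we obtain

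$$
O(\lambda^{4/3})\ \ge\ \lambda(\Lambda_1-\Lambda_l)+o(\lambda).
$$

Hence $\Lambda_l=\Lambda_1$ for small $\lambda$, and $\mathcal T_l$ is equivalent to $\mathcal T_1$. After applying a symmetry to the twin, we may assume $R^*(1/2)\in\mathcal T_1$.

*Step 4: exact agreement.* Put $G(w,t)=c^\top\Omega(t)-\beta_1(w,y(t))^\top\dot y(t)$. In the chart $\phi_1$,

$$
F_1(s,y)\dot s=G(s,t),\qquad F_1(s^*,y)\dot s^*=G(s^*,t)+\tilde d. \tag{7}
$$

Suppose $s^*(1/2)\ge s(1/2)$. The other case is symmetric under $(t,s)\mapsto(1-t,1-s)$. Since $\partial_wG=O(\lambda)$ and $G(s,t)\gtrsim1-s$ on $[1/2,t_1)$,

$$
G(w,t)\gtrsim1-s(t)>0\qquad\text{for } s(t)\le w\le1,\quad 1/2\le t<t_1. \tag{8}
$$

Because $\tilde d\ge0$, scalar comparison gives $s^*\ge s$ as long as $s^*<1$. By (7) and (8), $s^*$ cannot equal $1$ before $t_1$. Thus $s\le s^*<1$ on $[1/2,t_1)$, and so $s^*(t_1)=1$. Evaluating both equations (7) at $t_1$ gives $\tilde d=0$.

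Now $s$ and $s^*$ solve the same equation $\dot w=G/F_1$. For $t$ near $t_1$ and $s(t)\le w<1$, we have $-\partial_wF_1\gtrsim1$ and $|F_1\,\partial_wG|\lesssim\lambda(1-s)$. Together with (8), this gives $\partial_w(G/F_1)>0$. So $s^*-s$ is nonnegative and nondecreasing near $t_1$, and it tends to zero. It therefore vanishes on an interval.

*Step 5: both signs of $\tilde d$.* Reversing time changes the sign of $\tilde d$. Let $\mathcal U$ consist of the motions, on a fixed longer interval, whose first part belongs to $\mathcal U_+$ and whose last part, run backwards, belongs to $\mathcal U_+$. This set is nonempty and $C^1$-open.

If $R$ performs a sweep, then Steps 3 and 4 apply to any twin on one of the two parts. So $\tilde d=0$, and a symmetric image of the twin agrees with $R$ on an interval. Lemma 2 extends this agreement to $J$. ∎

### D. Proofs of Theorem 2 and Corollary 1

If $(Q,P)$ is a nontrivial symmetry, then $\{R:QRP=R\}$ is a proper closed subset of $\mathbf{SO}(3)$. A generic motion leaves it, so (i) is necessary. Assume (i) from now on. It implies $\dim\mathcal B\ge2$.

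*Case $\dim\mathcal A\ge2$.* Some two direction channels have non-collinear $a$'s and non-collinear $b$'s. To see this, take $a_1,a_2$ non-collinear. If $b_1\parallel b_2$, choose $b_l$ not parallel to them, and pair channel $l$ with whichever of $a_1,a_2$ is not parallel to $a_l$.

With one gyroscope channel, these two channels form a three-channel suite. By Lemma 1, (G1) and Theorem 1, every twin of a generic motion has the form $R^*=QRP$. Along the motion, $a_i^\top(QRP)^\top b_i=a_i^\top R^\top b_i$ for all $i$, and $(Pc_j-c_j)^\top\Omega$ is constant for all $j$. Since $(R,\Omega)$ is dense, $(Q,P)$ is a symmetry of the whole suite. Hence $R^*=R$, and then $d^*=d$.

*Case $\dim\mathcal A=1$.* Take $\mathcal A=\operatorname{span}\{e_3\}$ and $p=Re_3$. The direction channels give the projection of $p$ onto $\mathcal B$. Generically $v=|\dot p|=|(\Omega_1,\Omega_2)|$ never vanishes.

Let $D$ be the rotation with $De_3=p$ and $De_2=-\dot p/v$. Its angular velocity is $(v,0,\chi)$, where $\chi=\det[p\ \dot p\ \ddot p]/v^2$. The motions with the same $p$ are the curves $D\exp(-\varphi e_3^\times)$, with $\varphi$ an arbitrary smooth function. They have

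$$
\Omega=(v\cos\varphi,\ v\sin\varphi,\ \chi-\dot\varphi). \tag{9}
$$

Reflecting $p$ in a plane preserves $v$ and reverses $\chi$.

Suppose first that (ii) fails. There are three possibilities.

- If $\dim\mathcal C=1$ and $c^\top e_3\neq0$, the gyroscope reading is a globally solvable differential equation for $\varphi$. Another initial value gives a twin.
- If $\dim\mathcal C=1$ and $c\perp e_3$, take $c=e_1$ and replace $\varphi$ by $-\varphi$.
- If $\mathcal C=e_3^\perp$ and $\dim\mathcal B=2$, reflect $p$ in $\mathcal B$ and keep $\varphi$.

For a generic motion, each of these twins differs from $R$.

Suppose now that (ii) holds, and consider a twin. If $\dim\mathcal B=3$, then $p^*=p$. Otherwise, $p^*$ equals $p$ or its mirror image on each interval where $p\notin\mathcal B$, and generically these intervals have dense union. In both cases $v^*=v$ everywhere.

Since $\dim\mathcal C\ge2$, we may choose the axes so that $e_1\in\mathcal C$. Then $\Omega_1^*-\Omega_1$ is constant, and $|\Omega_1^*|\le v$. By (G1), $\Omega_1$ attains both $v$ and $-v$, so the constant is zero.

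If $\mathcal C=e_3^\perp$, the same argument gives $\Omega_2^*=\Omega_2$. Since $\dim\mathcal B=3$ in this case, $R^*=R$.

Otherwise $\mathcal C$ contains a vector $(0,\gamma,1)$. By (G2), there is a family of intervals with dense union on each of which $\chi^*=\nu_1\chi$ and $\varphi^*=\nu_2\varphi$ modulo $2\pi$. Here $\nu_1=1$ on the branch $p^*=p$, $\nu_1=-1$ on the mirror branch, and $\nu_2=\pm1$. By (9),

$$
\gamma(\nu_2-1)\Omega_2+(\nu_1-1)\Omega_3+(\nu_1-\nu_2)\dot\varphi
$$

is constant on such an interval. Unless $\nu_1=\nu_2=1$, differentiation gives a nontrivial algebraic equation in $(\Omega,\dot\Omega,\ddot\Omega)$. By (G2), a generic motion satisfies it on no interval. Hence $R^*=R$ by continuity, and $d^*=d$. ∎

*Proof of Corollary 1.* Suppose $S_g$ is disjoint from $S_a\cup S_m$. If $|S_g|=1$, the half-turns about $b_1\times b_2$ and about the gyroscope axis form a symmetry. If $|S_g|=2$, condition (ii) fails. It also fails if all three sets consist of the same single axis.

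Conversely, assume both stated conditions. Then (ii) holds. For any symmetry, $P$ fixes the shared axis, so $Q$ fixes one of the two reference directions. Since these are not orthogonal, $Q$ fixes both, and $Q=I_3$. Then $P$ fixes two different axes, so $P=I_3$. ∎

### E. Proof of Theorem 3

We first treat the perturbed linear equation (4).

**Lemma 4.** Under the assumptions of Theorem 3, let $\|\sigma\|_r\lesssim1$, let $z$ be Lipschitz, and suppose that

$$
z=f\sigma+O(\tau^{r+1}),\qquad \dot z+h\sigma=\tilde d+O(\tau^{r+1}). \tag{10}
$$

For small $\tau>0$, we have $|\tilde d|\lesssim\tau^r$ and $\|\sigma\|\lesssim H:=\tau^{r-\bar\kappa}$.

*Proof.* The *cell* of a crossing $t_j$ is the set of times for which it is the nearest crossing. In that cell write $x=|t-t_j|$ and $\kappa=\kappa_j$. On each maximal interval without crossings, put $E=\exp\int h/f$, normalized to $1$ at the midpoint. Then $|f|\asymp x$ and $E\asymp x^{-\kappa-1}$. For $x\ge\tau$, (10) gives

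$$
\tfrac{d}{dt}(zE)=(\tilde d+O(\tau^r))E,\qquad |zE|\lesssim x^{-\kappa}(|\sigma|+\tau^r),\qquad |\sigma|\lesssim x^{\kappa}|zE|+\tau^r. \tag{11}
$$

*Step 1: near a saddle.* Write $\sigma(t_j+\tau u)=q(u)+O(\tau^r)$ for $|u|\le1$, with $q$ a polynomial of degree less than $r$. Integrate (10) from $t_j$ and divide by $\tau\dot f(t_j)$. With $\|q\|$ the maximum on $[-1,1]$,

$$
uq(u)-(\kappa+1)\int_0^uq=O(|\tilde d|+\tau^r+\tau\|q\|).
$$

The operator on the left sends $u^i$ to $\frac{i-\kappa}{i+1}u^{i+1}$. It is injective because $\kappa<0$. Hence $|\sigma|\lesssim|\tilde d|+\tau^r$ for $x\le\tau$.

*Step 2: the bias.* Integrate (11) between the two consecutive saddles, stopping at distance $\tau$ from each. The integral of $E$ is of order one. By Step 1, each boundary term is $O(\tau^{-\kappa}(|\tilde d|+\tau^r))$, and $\tau^{-\kappa}\to0$. Thus $|\tilde d|\lesssim\tau^r$.

*Step 3: the cell of a saddle.* Integrating (11) outward from $x=\tau$ gives $|zE|\lesssim\tau^rx^{-\kappa}$. So $|\sigma|\lesssim\tau^r$ on the whole cell. If $\bar\kappa=0$, the proof is complete.

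*Step 4: any cell, when $\bar\kappa>0$.* Suppose that $|\sigma|\lesssim H$ at an end that the cell shares with a neighbor. On either side of the crossing, the variation of $zE$ over $x\ge\tau$ is at most a constant times

$$
\tau^r\int_\tau^\infty x^{-\bar\kappa-1}dx\lesssim H .
$$

By (11), $|\sigma|\lesssim x^\kappa H$ for $x\geq\tau$ on the side of that end.

On $|t-t_j|\le2\tau$, the function $\sigma$ is within $O(\tau^r)$ of a polynomial of degree less than $r$. This polynomial is controlled by its values for $\tau\le x\le2\tau$ on one side. Hence $|\sigma|\lesssim\tau^\kappa H$ for $|t-t_j|\le2\tau$.

It follows that $|zE|\lesssim H$ at $x=\tau$ on the far side, and then on that whole side. In the entire cell,

$$
|\sigma|\lesssim H\max(x,\tau)^{\kappa}. \tag{12}
$$

Proceed outward from the two consecutive saddles, using Step 3 when $\kappa<0$ and (12) when $\kappa\ge0$. This proves the lemma. ∎

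*Proof of (a).* Write $\xi=\sigma n+\zeta$ with $\zeta\perp n$. Both $\sigma$ and $\zeta$ are bounded in $W^{r,\infty}$. Put $S=\|\xi\|$ and $\tau^{r+1}=\varepsilon+S^2$. The case $\tau=0$ is trivial.

Since $N_1,N_2$ span $n^\perp$, (3) gives $\|\zeta\|\lesssim\tau^{r+1}$. Landau's interpolation inequality then gives $\|\dot\zeta\|\lesssim\tau^{(r+1)/2}$. Therefore

$$
\xi\times\dot\xi=\sigma^2\,n\times\dot n+\sigma\,n\times\dot\zeta+\zeta\times\dot\xi=O(\tau^{r+1}).
$$

By (3), $z=c^\top\xi$ satisfies (10). Lemma 4 yields $S\lesssim\varepsilon^\theta+S^{2\theta}$, where $\theta=(r-\bar\kappa)/(r+1)>1/2$. For small $S_0$, the last term can be absorbed. Then $S\lesssim\varepsilon^\theta$ and $\tau^{r+1}\lesssim\varepsilon$, and the bound on $\tilde d$ follows.

*Proof of (b).* By the Arzelà–Ascoli theorem, any sequence of $\varepsilon$-compatible pairs with $\varepsilon\to0$ has a subsequence that converges in $C^1$ to a twin in $W^{r,\infty}$. By Theorem 1, this twin is $(R,d)$. So $\|R^*-R\|\le S_0$ holds automatically for small $\varepsilon$.

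*Proof of (c).* Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)\ne0$. At a crossing $t_j$, put

$$
\sigma=\tau^r\psi\Big(\frac{t-t_j}{\tau}\Big),\qquad w=-f\sigma-\int_{t_j-\tau}^th\sigma,\qquad \xi=\sigma n+wc .
$$

Then $w=O(\tau^{r+1})$ and $c^\top(\dot\xi+\Omega\times\xi)=0$. By (3), the direction outputs change by $O(\tau^{r+1})$. The gyroscope output changes by $O(\tau^{2r-1})$, which is also $O(\tau^{r+1})$.

If $\psi$ is a small enough multiple of a fixed bump function, then $\|R^*\|_r\le K$ for all small $\tau$. Since $|\xi(t_j)|\gtrsim\tau^r$, it suffices to take $\tau$ equal to a small multiple of $\varepsilon^{1/(r+1)}$. ∎

### F. Proof of Corollary 2

The time translates of $R$ are precompact in $C^\infty$ on compact intervals. Every limit is regular, has exponents bounded by $\bar\kappa$, and performs a member of $\mathcal U_0$ in the window. The argument for Theorem 3(b) therefore gives $\|\hat R-R\|\to0$ as $\varepsilon\to0$, uniformly in $T$.

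The assumptions also bound the gaps between crossings from above and below. For $t\ge1$, they make the constants in $|f|\asymp x$ and $E\asymp x^{-\kappa-1}$ uniform. Here cells are defined using all crossings of $R$, including those outside the window.

Apply Steps 1–3 of Lemma 4 to the two saddles of a sweep in the window. Their exponents are at most $-1/2$, and they are uniformly separated from the ends of the window. Apply Step 4 to all other cells, of which there are boundedly many. That step proceeds away from the sweep, so (12) also holds on a cell cut by an end of the window. It gives

$$
\|\sigma\|\lesssim H\tau^{-\bar\kappa}=\tau^{r-2\bar\kappa},
$$

uniformly in $T$. Since $(r-2\bar\kappa)/(r+1)>1/2$, the absorption argument of Theorem 3(a) completes the proof. ∎
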